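\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\Ee}{\mathcal E}
\newcommand{\Ff}{\mathcal F}
\newcommand{\Pol}{\mathcal P}
\newcommand{\V}{\mathcal V}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}

\title{The exact optimum of PAC-Bayesian training beyond the lazy regime,\\ with an application to deep Bayesian networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
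We compute the exact optimum of a PAC-Bayesian objective, over all posteriors, for wide ReLU networks of any depth, at the sample size where they stop behaving as kernel machines. The labels depend on a $d$-dimensional input through finitely many random polynomial features of degree $q$, the width $n$ is a large enough power of $d$, and the sample size is $m=\alpha\sqrt{nd^q}$. Although $m$ is far smaller than $n$, the Gaussian process limit fails once $\alpha$ exceeds an explicit threshold. The relative entropy to the Gaussian prior turns into a variation norm, and the optimum is given by a convex problem, namely the training of a shallow network with weight decay on the hidden features. The weight of this penalty is a maximum over the layers, which identifies the layer responsible for learning the features. As an application, we obtain the limiting predictive distribution of a deep non-linear Bayesian network in a regime where it learns features.
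\end{abstract}

\section{Introduction}\label{sec:intro}
A neural network with independent Gaussian weights becomes a Gaussian process as its width grows \citep{neal,lee,matthews}. On a fixed dataset the same is true of its Bayesian posterior \citep{hron}, while gradient descent reduces to a linear flow driven by the neural tangent kernel (NTK) of \citet{jacot}. These \emph{lazy} limits \citep{chizat} can be solved exactly, but they learn no features. In dimension $d$, for instance, a sample of size between $d^r$ and $d^{r+1}$ lets them fit a polynomial of degree $r$ and nothing more \citep{ghorbani}.

PAC-Bayesian training \citep{langford,dziugaite} minimises, over distributions on the weights, the empirical loss plus a multiple of the relative entropy to a prior. \citet{clerico} showed that this penalty is compatible with the NTK limit, where it acts as a ridge term. For a shallow stochastic network under the quadratic loss, they computed the final value of the objective from the spectrum of the kernel, and observed that components of the labels along very small eigenvalues are left unlearnt. In their analysis the width is infinite before the sample size grows. This leaves open how much data it takes for the optimum of such an objective to leave the lazy regime, and what replaces the ridge penalty when it does.

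We answer both questions, with exact constants, for a standard family of hierarchical tasks. We take a ReLU network of any depth with a centred Gaussian prior, and optimise over all posteriors, so that the optimum is also the Bayesian posterior. The labels are an arbitrary function $g$ of finitely many random features of degree $q$. For $q=1$ this is a multi-index model, and for $q\geq2$ it is the kind of target used to study the benefits of depth \citep{nichani}. With width $n$ and sample size $m=\alpha\sqrt{nd^q}$, we prove that the posterior is described by the convex problem
\[
\min_f\ \frac{\|g-f\|^2}{2\tau}+\frac{\|f\|_\V}{\alpha\Gamma}\,,
\]
where $\tau$ and $\Gamma$ are explicit. Here $\|\cdot\|_\V$ is, modulo low-degree polynomials, the variation norm of convex neural networks \citep{bengio,bach}, which is also the penalty that weight decay induces on a shallow ReLU network \citep{savarese,ongie}. Thus the same prior produces a Hilbert norm on small samples and a sparsity-inducing norm on larger ones. The transition takes place while $n\gg m^{9/5}$, far from the proportional regime $m\asymp n$.

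The mechanism is the specialisation of a vanishing fraction of the neurons, and it has been described heuristically before. \citet{vanmeegen} found that ReLU posteriors rely on a few outlying neurons. Closest to us, \citet{rubin} predicted scaling exponents for the sample complexity by comparing the prior costs of several patterns of feature learning, starting from a Chernoff bound on the alignment with the target. Our lower bound on the objective starts from a bound of the same kind. Other non-rigorous theories address the proportional regime \citep{li,pacelli,baglioni}. Among rigorous results, \citet{hanin} solved deep \emph{linear} networks, \citet{macci} and \citet{papagiannouli} studied large deviations at speed $n$ on a fixed dataset, and \citet{vaintrob} characterised learnability in the mean-field scaling up to polynomial factors. We are not aware of an earlier rigorous computation of the marginal likelihood, or of the predictions, of a deep non-linear network in the standard scaling in a regime where it learns features.

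\paragraph{Outline.} Section~\ref{sec:setting} describes the model, and Section~\ref{sec:lazy} recalls what happens at infinite width. The main theorem is in Section~\ref{sec:main}. We discuss the transition and the role of depth in Section~\ref{sec:examples}, and derive the Bayesian predictions in Section~\ref{sec:bayes}. Section~\ref{sec:conclusion} lists the limitations. The two propositions on which the theorem rests are proved in Appendix~\ref{app}.

\section{Setting and notation}\label{sec:setting}
\paragraph{The network.} Inputs follow the uniform law $\mu$ on the unit sphere of $\R^d$. Let $\phi(t)=\sqrt2\,t_+$. The network has $L\geq1$ hidden layers, of widths $n_l=\lceil\gamma_ln\rceil$ with $\gamma_l>0$:
\[
h^0(x)=\big(\sqrt\rho,\sqrt{1-\rho}\,x\big)\,;\qquad h^l(x)=\frac{1}{\sqrt{n_l}}\,\phi\big(W^lh^{l-1}(x)\big)\,;\qquad F(x)=W^{L+1}h^L(x)\,.
\]
The constant coordinate, with $\rho\in(0,1)$, provides the biases of the first layer. Under the prior $P$, all the weights are independent standard normals. With $\kappa(t)=\frac1\pi\big(\sqrt{1-t^2}+(\pi-\arccos t)\,t\big)$, set
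\[
\Sigma^0(t)=\rho+(1-\rho)t\,;\qquad\Sigma^l=\kappa\circ\Sigma^{l-1}\,;\qquad D^l=\prod_{i=l+1}^L\kappa'\circ\Sigma^{i-1}\,.
\]
At infinite width, $h^l(x)\cdot h^l(x')=\Sigma^l(x\cdot x')$. The functions $\Sigma^l$ and $D^l$ have non-negative Taylor coefficients that sum to $1$. For $l\geq1$, all the coefficients of $\Sigma^l$ are strictly positive.

\paragraph{The data.} Let $N_j\sim d^j/j!$ be the dimension of the space of spherical harmonics of degree $j$, and $G_j$ the associated Gegenbauer polynomial, with $G_j(1)=1$. The hidden features $z(x)\in\R^k$ are $k$ independent centred Gaussian fields with covariance $G_q(x\cdot x')$, that is, random harmonics of degree $q\geq1$. They are unknown to the learner. The sample $s$ consists of $m$ pairs
\[
x_a\sim\mu\,,\qquad y_a=g(z_a)+\xi_a\,,\qquad z_a=z(x_a)\,.
\]
Here $g$ is any element of $L^2(\N(0,\Id_k))$, whose norm and inner product we write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The noises $\xi_a$ are i.i.d., bounded and centred, with variance $\nu\geq0$. The inputs, the noises and the field $z$ are all independent.

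\paragraph{The objective.} For $\sigma>0$, we minimise over all the laws $Q$ of the weights
\[
\mathcal C_s(Q)=\E_Q\bigg[\frac1{2m}\sum_{a=1}^m(F(x_a)-y_a)^2\bigg]+\frac{\sigma^2}{m}\,\KL(Q|P)\,.
\]
By the Gibbs variational principle (see \citealp{catoni}), the minimiser $Q_m$ is the Bayesian posterior for a Gaussian likelihood of variance $\sigma^2$, and
\[
\min_Q\mathcal C_s(Q)=-\frac{\sigma^2}{m}\log Z_m\,,\qquad Z_m=\E_P\exp\Big(-\frac1{2\sigma^2}\sum_{a=1}^m(F(x_a)-y_a)^2\Big)\,.
\]

\paragraph{The limit.} Fix $\alpha>0$ and $A>9q$ such that $(A+q)/2$ is not an integer. We let $d\to\infty$ with
\[
n=d^A\,,\qquad m=\big\lceil\alpha\sqrt{nd^q}\,\big\rceil\,,
\]
and all the other parameters fixed. Define
\[
r=\Big\lfloor\frac{A+q}2\Big\rfloor\,,\qquad p=\Big\lfloor\frac rq\Big\rfloor\,,\qquad\theta=\sum_{j>r}\frac{\partial^j\Sigma^L(0)}{j!}\,,\qquad\tau=\sigma^2+\theta\,.
\]
Then $d^r\ll m\ll d^{r+1}$, $r\geq5q$ and $p\geq5$. We call $\Pol$ the space of polynomials of degree at most $p$ on $\R^k$, and split $g=g_{\leq p}+g_{>p}$ along $\Pol\oplus\Pol^\perp$.

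The constants $c,C>0$ depend only on fixed quantities, and $\lesssim$ hides a factor $C(\log d)^C$. ``With high probability'' means with probability tending to $1$. On $\R^m$ we use $\langle u,v\rangle_s=u\cdot v/m$ and its norm $\|\cdot\|_s$, and we identify a function of $x$ with the vector of its values on the sample. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. For matrices, $\|\cdot\|_1$ is the trace norm and $\odot$ the entrywise product. For a function $H$ on $[-1,1]$, $\wt H$ is the matrix with entries $H(x_a\cdot x_b)$.

\section{The lazy optimum}\label{sec:lazy}
Let $K^l_{ab}=h^l(x_a)\cdot h^l(x_b)$. Integrating out the last layer gives $Z_m=\E_P[w(K^L)]$, where
\begin{equation}\label{eq:w}
w(K)=\det(\Id+K/\sigma^2)^{-1/2}\exp\big(-\tfrac12\,y^\top(K+\sigma^2\Id)^{-1}y\big)\leq1\,.
\end{equation}
The lazy approximation replaces $K^L$ with $\wt\Sigma^L$. We evaluate it following \citet{ghorbani}, and collect on the way some facts needed later. With high probability:
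\begin{itemize}
\item[(S1)] $\max_{a\neq b}|x_a\cdot x_b|\lesssim d^{-1/2}$;
\item[(S2)] $\|V\|_s=(1+o(1))\|V\|_\mu$, uniformly over the polynomials $V$ of degree at most $r$;
\item[(S3)] $\sup_{j>r}\|\wt G_j-\Id\|_\op=o(1)$.
\end{itemize}
The first fact is a union bound, and the second is the matrix Chernoff inequality. The third is proved for each fixed $j>r$ by \citet[Proposition~3]{ghorbani}, and large $j$ are covered by $\E\|\wt G_j-\Id\|_F^2\leq m^2/N_j$. We assume (S1)--(S3) from now on. Moreover, each $z(x)$ is standard normal, and its values at two independent inputs are asymptotically independent. Chebyshev's inequality and a truncation then give the following.
\begin{itemize}
\item[(S4)] The sample average of any fixed integrable function of $(z_a,\xi_a)$ converges in probability to its expectation. So does the $\mu$-average of any fixed polynomial in $z(x)$.
\end{itemize}

The monomial $t^j$ is a convex combination of Gegenbauer polynomials, and the weight of $G_j$ in it tends to $1$. Hence $\Sigma^l=\sum_jb^l_jG_j$ is a convex combination with $b^l_j\to\partial^j\Sigma^l(0)/j!$. Let $\Pi$ be the orthogonal projector of $\R^m$ onto the polynomials in $x$ of degree at most $r$. Its rank is $o(m)$. By (S2) and (S3), in operator norm,
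\begin{equation}\label{eq:spec}
\wt\Sigma^L=\Sigma_{\mathrm{low}}+\theta\,\Id+o(1)\,,\qquad\Sigma_{\mathrm{low}}=\Pi\,\Sigma_{\mathrm{low}}\Pi\succeq\Lambda\Pi\,,\qquad\tr\Sigma_{\mathrm{low}}\leq m\,,
\end{equation}
with $\Lambda=cmd^{-r}\to\infty$. Both $\log\det(\Id+K/\sigma^2)$ and $(K+\sigma^2\Id)^{-1}$ are Lipschitz in $K\succeq0$ for the trace norm. So, whenever $\|K-\wt\Sigma^L\|_1=o(m)$,
\begin{equation}\label{eq:logdet}
\log\det(\Id+K/\sigma^2)=m\log(\tau/\sigma^2)+o(m)\,,\qquad\big\|(K+\sigma^2\Id)^{-1}-\Id/\tau\big\|_1=o(m)\,.
\end{equation}
The vector $g_{\leq p}(z)$ is in the range of $\Pi$, and the rest of $y$ is almost orthogonal to it (by the argument of Lemma~\ref{lem:annealed}). Therefore
\begin{equation}\label{eq:lazy}
-\frac1m\log w(\wt\Sigma^L)\longrightarrow\frac12\log\frac\tau{\sigma^2}+\frac{\nu+\|g_{>p}\|^2}{2\tau}\,.
\end{equation}
This value does not depend on $\alpha$. An infinitely wide network learns $g_{\leq p}$ and treats the rest of $g$ as noise.

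\section{The optimum beyond the lazy regime}\label{sec:main}
Consider the shallow networks on the hidden features
\begin{equation}\label{eq:net}
f(z)=f_0(z)+\sum_{j=1}^Jc_j\,(\omega_j\cdot z+b_j)_+\,,\qquad f_0\in\Pol\,,\quad|\omega_j|=1\,,\quad b_j\in\R\,.
\end{equation}
The variation seminorm $\|f\|_\V$ is the infimum of the $R$ such that $f$ is an $L^2$ limit of networks \eqref{eq:net} with $\sum_j|c_j|\leq R$. Its dual, defined for $\eta\in\Pol^\perp$, is
\[
\|\eta\|_*=\sup_{|\omega|=1,\ b\in\R}\big|\big\langle\eta,(\omega\cdot z+b)_+\big\rangle\big|\leq\|\eta\|\,.
\]
We define the \emph{gain} of layer $l\in\{1,\dots,L\}$, and that of the network, by
\begin{equation}\label{eq:gain}
\Gamma_l^2=\frac2{\gamma_l}\,\partial^q\Sigma^{l-1}(0)\,D^l(0)\,,\qquad\Gamma=\max_l\Gamma_l\,.
\end{equation}
The factor $\partial^q\Sigma^{l-1}(0)$ measures how cheaply a neuron of layer $l$ can read a feature of degree $q$. The factor $D^l(0)$ measures how much of its output survives the later layers.

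\begin{theorem}\label{thm:main}
In the limit of Section~\ref{sec:setting}, $\sigma^{-2}\min_Q\mathcal C_s(Q)=-\frac1m\log Z_m$ converges in probability to
\begin{equation}\label{eq:F}
\Ff(\alpha)=\frac12\log\frac\tau{\sigma^2}+\frac\nu{2\tau}+\min_f\bigg\{\frac{\|g-f\|^2}{2\tau}+\frac{\|f\|_\V}{\alpha\Gamma}\bigg\}\,,
\end{equation}
where for $\Gamma=0$ the penalty is read as the constraint $f\in\Pol$. Moreover, let $f_\alpha$ be the unique minimiser in \eqref{eq:F}, and $u=(K^L+\sigma^2\Id)^{-1}y$. When the weights are drawn from $Q_m$, in probability,
\begin{equation}\label{eq:conc}
\big\|u-(y-f_\alpha(z))/\tau\big\|_s\to0\,,\qquad\tfrac1m\|K^L-\wt\Sigma^L\|_1\to0\,.
\end{equation}
\end{theorem}

\begin{proof}
We use two propositions. The first says that the hidden layers gain nothing from aligning with a residual of small dual norm. The second prices a specific way of aligning them.

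\begin{prop}\label{prop:upper}
Let $\eta\in\Pol^\perp$ be smooth and compactly supported, with $\alpha\Gamma\|\eta\|_*<1$. Set $e=\eta(z)+\xi/\tau$ and $v=(\Id-\Pi)e$. With high probability on the data, $\|v-e\|_s=o(1)$, and there is a set $\Ee$ of hidden weights, with $P(\Ee^c)\leq Ce^{-m\log d}$, on which $\|K^L-\wt\Sigma^L\|_1=o(m)$, and such that
\[
\E_P\Big[\mathbf 1_\Ee\exp\Big(\tfrac12\,v^\top(K^L-\wt\Sigma^L)v\Big)\Big]\leq e^{o(m)}\,.
\]
\end{prop}

\begin{prop}\label{prop:lower}
Let $f$ be as in \eqref{eq:net} and $R=\sum_j|c_j|/(\alpha\Gamma)$, with $J=R=0$ if $\Gamma=0$. With high probability on the data,
\[
P\bigg(\frac1m\,y^\top(K^L+\sigma^2\Id)^{-1}y\leq\frac{\|g-f\|^2+\nu}\tau+R+o(1)\bigg)\geq e^{-m(R/2+o(1))}\,.
\]
\end{prop}

Intersect the event of Proposition~\ref{prop:lower} with the set $\Ee$ obtained for $\eta=0$, and use \eqref{eq:w} and \eqref{eq:logdet}. Optimising over the networks \eqref{eq:net}, we get $Z_m\geq e^{-m(\Ff(\alpha)+o(1))}$.

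For the converse, Moreau's decomposition shows that the minimum in \eqref{eq:F} equals
\begin{equation}\label{eq:dual}
\max\Big\{\langle\eta,g\rangle-\frac\tau2\|\eta\|^2\ :\ \eta\in\Pol^\perp\,,\ \alpha\Gamma\|\eta\|_*\leq1\Big\}\,,
\end{equation}
and that the maximiser is $\eta_\alpha=(g-f_\alpha)/\tau$. Since $\Pol$ is finite-dimensional, the smooth compactly supported elements of $\Pol^\perp$ are dense in it. Given $\delta>0$, we can thus choose $\eta$ as in Proposition~\ref{prop:upper}, with $\|\eta-\eta_\alpha\|\leq\delta$ and with value within $\delta$ of \eqref{eq:dual}. Completing the square,
\[
\tfrac12\,y^\top(K^L+\sigma^2\Id)^{-1}y\geq v^\top y-\tfrac12\,v^\top(K^L+\sigma^2\Id)v+\tfrac{\sigma^2}2|u-v|^2\,.
\]
As $\Pi v=0$, \eqref{eq:spec} and (S4) give
\[
v^\top y-\tfrac12\,v^\top(\wt\Sigma^L+\sigma^2\Id)v=m\Big(\langle\eta,g\rangle-\frac\tau2\|\eta\|^2+\frac\nu{2\tau}+o(1)\Big)\,.
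\]
Together with \eqref{eq:logdet} and Proposition~\ref{prop:upper}, this yields
\[
\E_P\Big[\mathbf 1_\Ee\,w(K^L)\,e^{\sigma^2|u-v|^2/2}\Big]\leq e^{-m(\Ff(\alpha)-\delta-o(1))}\,.
\]
The contribution of $\Ee^c$ to $Z_m$ is negligible because $w\leq1$, so \eqref{eq:F} follows on letting $\delta\to0$. Dividing the last display by $Z_m$ and using Markov's inequality, we also find that $Q_m(\Ee^c)$ and $Q_m(\sigma^2\|u-v\|_s^2>4\delta)$ vanish. Finally, $\|v-(y-f_\alpha(z))/\tau\|_s\leq\delta+o(1)$ by (S4), which gives \eqref{eq:conc}.
\end{proof}

\section{The transition and the role of depth}\label{sec:examples}
\paragraph{A sharp threshold.} Assume $\Gamma>0$ and $g\notin\Pol$. The unconstrained maximiser of \eqref{eq:dual} over $\Pol^\perp$ is $g_{>p}/\tau$, and it is feasible exactly when $\alpha$ is at most
\[
\alpha_c=\frac{\sigma^2+\theta}{\Gamma\,\|g_{>p}\|_*}\,.
\]
For $\alpha\leq\alpha_c$ we have $f_\alpha=g_{\leq p}$, and \eqref{eq:F} reduces to the lazy value \eqref{eq:lazy}. For $\alpha>\alpha_c$ the optimum is strictly smaller, and $\|g-f_\alpha\|<\|g_{>p}\|$. The networks \eqref{eq:net} are dense in $L^2$, so $f_\alpha\to g$ as $\alpha\to\infty$.

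\paragraph{Which layer learns.} The widths enter \eqref{eq:F} only through the maximum in \eqref{eq:gain}. If it is attained at a single layer, widening any other layer by any constant factor has no effect on the limit, whereas widening that one delays the transition. The posteriors built for Proposition~\ref{prop:lower} modify finitely many neurons of that layer, and no other hidden weight.

For $q=1$, the chain rule gives
\[
\gamma_l\Gamma_l^2=\frac{2\,\partial\Sigma^L(0)}{\kappa'(\Sigma^{l-1}(0))}\,.
\]
This decreases with $l$, because $\kappa'$ is increasing and $\kappa(t)>t$ on $[0,1)$. With equal widths, linear features are therefore learnt in the first layer.

For $q\geq2$ we have instead $\Gamma_1=0$, while $\Gamma_l>0$ for $l\geq2$. A network with one hidden layer then stays at the lazy value for every $\alpha$, whereas a second hidden layer is enough to recover any $g$. As an illustration, take $L=3$, $\rho=1/2$ and $\gamma_l=1$. Then $(\Gamma_l^2)_l\approx(0.52,0.49,0.47)$ for $q=1$, and $(\Gamma_l^2)_l\approx(0,0.14,0.22)$ for $q=2$. The same architecture learns linear features in its first hidden layer and quadratic ones in its last.

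\paragraph{A single feature.} For $k=1$, $\|f\|_\V$ is the least total variation of $(f-f_0)'$ over $f_0\in\Pol$. Up to this polynomial trend, \eqref{eq:F} is the population version of the locally adaptive regression splines of \citet{mammen}.

\section{An application to Bayesian prediction}\label{sec:bayes}
We now show that $f_\alpha$ is what the network predicts on unseen inputs. The statement averages over $\alpha$, so it concerns all the sample sizes up to $\bar\alpha\sqrt{nd^q}$ except for a vanishing fraction.

\begin{theorem}\label{thm:pred}
Fix $\bar\alpha>0$, and draw $\alpha$ uniformly in $(0,\bar\alpha)$, independently of the data. Let $\pi$ be the law of $F(x_m)$ under the posterior $Q_{m-1}$, which has not seen $(x_m,y_m)$. Then the bounded-Lipschitz distance between $\pi$ and $\pi_*=\N(f_\alpha(z_m),\theta)$ tends to $0$ in probability.
\end{theorem}

\begin{proof}
Fix $\alpha$ first. Under $Q_m$, given the hidden weights, $F(x_a)$ is normal with mean $y_a-\sigma^2u_a$ and variance $\sigma^2-\sigma^4[(K^L+\sigma^2\Id)^{-1}]_{aa}$. By \eqref{eq:conc}, \eqref{eq:logdet} and the exchangeability of the sample, the law $\pi'$ of $F(x_m)$ under $Q_m$ approaches, in probability,
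\[
\pi'_*=\N\Big(\frac{\theta y_m+\sigma^2f_\alpha(z_m)}\tau,\frac{\sigma^2\theta}\tau\Big)\,.
\]
With $\ell(t)=e^{-(t-y_m)^2/(2\sigma^2)}$, Bayes' rule reads $\ell\pi=\zeta\pi'$ and $\ell\pi_*=\zeta_*\pi'_*$, where
\[
\zeta=Z_m/Z_{m-1}\leq1\,,\qquad\zeta_*=\sqrt{\sigma^2/\tau}\;e^{-(y_m-f_\alpha(z_m))^2/(2\tau)}\,.
\]
The law of $(y_m,z_m)$ does not depend on $d$. Hence, for each compactly supported Lipschitz $\chi$,
\begin{equation}\label{eq:vague}
\pi(\chi)=\zeta\,\pi'(\chi/\ell)=(\zeta/\zeta_*)\,\pi_*(\chi)+o(1)
\end{equation}
in probability. It remains to show that $X=\log(\zeta_*/\zeta)$ vanishes.

Letting $\chi$ increase to $1$ in \eqref{eq:vague} shows that the negative part $X_-$ tends to $0$ in probability. Since $X_-\leq-\log\zeta_*$, we get $\E X_-\to0$, and this remains true after averaging over $\alpha$.

Now let $\alpha$ be random. Jensen's inequality gives $0\leq-\frac1m\log Z_m\leq(1+\|y\|_s^2)/(2\sigma^2)$, so Theorem~\ref{thm:main} also holds in expectation. The average over $\alpha$ of $-\log\zeta$ telescopes, and thus $\limsup\E[-\log\zeta]\leq\Ff(\bar\alpha)$. On the other hand, $\alpha\Ff(\alpha)$ is a minimum of affine functions of $\alpha$, and it vanishes as $\alpha\to0$. Its derivative is, almost everywhere,
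\[
\frac12\log\frac\tau{\sigma^2}+\frac{\nu+\|g-f_\alpha\|^2}{2\tau}=\E[-\log\zeta_*\,|\,\alpha]\,.
\]
So $\E[-\log\zeta_*]=\Ff(\bar\alpha)$ and $\limsup\E X\leq0$. We conclude that $\E|X|\to0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We found the exact optimum of a PAC-Bayesian objective for deep ReLU networks, on both sides of the point where the lazy description breaks down. Past that point the relative entropy acts as a variation norm, and a single layer accounts for all the feature learning at leading order.

The results have three limitations. The condition $A>9q$ comes from our error estimates, and we do not expect it to be sharp. Theorem~\ref{thm:pred} covers most sample sizes rather than each of them. Finally, we describe the optimal posterior and not the dynamics that would reach it, so whether a gradient method can cross the transition remains open.

\newpage
\appendix
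\section{Appendix}\label{app}
Set $\eps=\sqrt{m/n}$. Since $A>9q$,
\begin{equation}\label{eq:scales}
m\eps^2\asymp d^q\,,\qquad n^{-1/2}\leq\eps^2\,,\qquad\eps\leq d^{-2q-c}\,.
\end{equation}
An event of prior probability $e^{-Cm}$ can move each entry of $K^L$ by $\eps$, while we need $m^{-2}v^\top K^Lv$ up to $o(1/m)$. Section~\ref{app:exp} expands $K^L$ in the fluctuations of the single layers. The main term is a sum of independent contributions of single neurons, whose exact tail we bound in Section~\ref{app:neuron}. The two propositions are then proved in Sections~\ref{app:upper} and~\ref{app:lower}.

\subsection{Expansion of the kernel}\label{app:exp}
Given the earlier layers, the pre-activations $U^l_j\in\R^m$ of the neurons of layer $l$ are i.i.d.\ with law $\N(0,K^{l-1})$ under $P$. Thus
\[
K^l=\frac1{n_l}\sum_{j=1}^{n_l}\phi(U^l_j)\phi(U^l_j)^\top=\mathsf T(K^{l-1})+\Xi^l\,,\qquad\mathsf T(K)_{ab}=\sqrt{K_{aa}K_{bb}}\;\kappa\Big(\frac{K_{ab}}{\sqrt{K_{aa}K_{bb}}}\Big)\,,
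\]
where $\Xi^l$ is an average of conditionally i.i.d.\ centred matrices.

Take $a\neq b$, let $t=x_a\cdot x_b$, and let $\Xi_{[ab]}\in\R^{3L}$ collect the entries $aa$, $ab$ and $bb$ of all the $\Xi^l$. Then $K^L_{ab}$ is a fixed function of $(t,\Xi_{[ab]})$. This function is smooth near the origin, because $0<\Sigma^l(0)<1$. By Taylor's formula,
\begin{equation}\label{eq:taylor}
K^L_{ab}=\Sigma^L(t)+\sum_lD^l(t)\,\Xi^l_{ab}+\sum_lH^l(t)\,(\Xi^l_{aa}+\Xi^l_{bb})+\mathcal Q_t(\Xi_{[ab]})+O(|\Xi_{[ab]}|^3)\,.
\end{equation}
Here the functions $H^l$ and the coefficients of the quadratic form $\mathcal Q_t$ are smooth in $t$ near $0$. On the diagonal $K^L_{aa}=1+\sum_l\Xi^l_{aa}$, so the first two terms are exact there. The matrix $\wt D^l\odot\mathsf T(K^{l-1})$ has an expansion of the same form, whose first two terms are $D^l(t)\Sigma^l(t)+\sum_{i<l}D^i(t)\,\Xi^i_{ab}$.

\begin{lemma}\label{lem:smooth}
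Let $H$ be smooth near $0$, and let $H^\circ$ be the matrix with entries $H(x_a\cdot x_b)$ off the diagonal and $0$ on it. With $M=\wt\Sigma^L+\sigma^2\Id$,
\[
\|H^\circ(\Id-\Pi)\|_\op\leq C\,,\qquad\|M^{-1/2}H^\circ M^{-1/2}\|_\op\leq C\,.
\]
\end{lemma}
\begin{proof}
Expand $H$ up to degree $2r+2$. By (S1), the remainder has off-diagonal entries at most $1/m$. So $H^\circ=\sum_{j\leq2r+2}c_j\wt G_j+O(1)$ in operator norm, with bounded $c_j$. Now $\wt G_j(\Id-\Pi)$ vanishes for $j\leq r$, and is bounded for $j>r$ by (S3). Moreover $0\preceq\wt G_j\preceq M/b^L_j$, and $b^L_j$ has a positive limit.
\end{proof}

\subsection{The tail of a single neuron}\label{app:neuron}
Let $\eta$, $e$ and $v$ be as in Proposition~\ref{prop:upper}. The entries of $e$ are bounded, so $\|v\|_s\leq C$. For $f\in\R^m$ define
\[
\Psi^l[f]=\Big(\frac1{m^2}\sum_{a,b}v_av_b\,D^l(x_a\cdot x_b)\,f_af_b\Big)^{1/2}\,.
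\]
As $\wt D^l\succeq0$ has unit diagonal, this is a seminorm with $\Psi^l[f]\leq\|v\|_s\|f\|_s$. Its role comes from the identity
\begin{equation}\label{eq:neurons}
v^\top(\wt D^l\odot\Xi^l)v=\frac{m^2}{n_l}\sum_{j=1}^{n_l}\Big(\Psi^l[\phi(U^l_j)]^2-\E\big[\Psi^l[\phi(U^l_j)]^2\,\big|\,K^{l-1}\big]\Big)\,.
\end{equation}
We first show that a fixed vector is very unlikely to correlate with $v$.

\begin{lemma}\label{lem:annealed}
Fix the inputs, and take expectations over $(z,\xi)$. Then $\E\|\Pi e\|_s^2\to0$. Moreover, for each fixed $f\in\R^m$ and $2\leq T\leq N_q$,
\[
\big(\E\,\Psi^l[f]^T\big)^{1/T}\leq C\,(T/N_q)^{5/4}\,\|f\|_s\,.
\]
\end{lemma}
\begin{proof}
Let $\eta_j$ be the norm of the Hermite component of degree $j$ of $\eta$. We have $\E[ee^\top]=\sum_{j>p}\eta_j^2\,\wt G_q^{\odot j}+\nu\tau^{-2}\Id$. The power $G_q^j$ is a convex combination of the $G_i$, in which the weight of $G_{jq}$ tends to $1$, and $jq>r$ for $j>p$. We always have $\tr(\Pi\wt G_i)\leq m$, and (S3) gives $\tr(\Pi\wt G_i)\leq2\rank\Pi=o(m)$ for $i>r$. The first claim follows by dominated convergence.

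For the second, note that $\Psi^l[f]=\sqrt{\pi/2}\;\E_B|\langle v,B\odot f\rangle_s|$ with $B\sim\N(0,\wt D^l)$, and that $\E\|B\odot f\|_s\leq\|f\|_s$. By Minkowski's inequality it is enough to bound the moments of $\langle v,f\rangle_s=\langle e,f'\rangle_s$, where $f'=(\Id-\Pi)f$. The noise $\xi$ contributes at most $C\sqrt{T/m}\,\|f\|_s$, which is small enough as $m\geq d^{5q}$.

There remains $J=\langle\eta(z),f'\rangle_s$. Write $z^i(x)=\zeta^i\cdot Y(x)$, where $\zeta$ is standard normal and $Y(x)\cdot Y(x')=G_q(x\cdot x')$. As $\eta\perp\Pol$ and $p\geq5$, $J$ and its first four derivatives in $\zeta$ have mean zero. In this case, Theorem~1.2 of \citet{aw} states that
\[
(\E|J|^T)^{1/T}\leq C\sum_{\mathcal J}T^{|\mathcal J|/2}\,\sup_\zeta\|\nabla^5J\|_{\mathcal J}\,.
\]
The sum runs over the partitions $\mathcal J$ of $\{1,\dots,5\}$. The norm $\|\cdot\|_{\mathcal J}$ is the largest inner product with a product of tensors of unit Frobenius norm, one for each block.

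Such an inner product is a sum of $k^5$ terms, each at most $C\|f\|_s\|\prod_iV_i\|_s$. Here a block of size $j$ gives the polynomial $V_i(x)=\langle A_i,Y(x)^{\otimes j}\rangle$, with $\|A_i\|_F\leq1$. The product has degree at most $5q\leq r$. So (S2) and hypercontractivity on the sphere \citep{beckner} give $\|\prod_iV_i\|_s\leq C\prod_i\|V_i\|_\mu$. For $j=1$ we have $\|V_i\|_\mu\leq N_q^{-1/2}$. For $j\geq2$, by hypercontractivity again,
\[
\|V_i\|_\mu^4\leq\iint G_q(x\cdot x')^{2j}\,\mathrm d\mu\,\mathrm d\mu\leq CN_q^{-j}\,.
\]
In both cases $\sqrt T\,\|V_i\|_\mu\leq C(T/N_q)^{j/4}$, and the block sizes sum to $5$.
\end{proof}

The next lemma holds uniformly over polynomials. It is the source of the exact constant.

\begin{lemma}\label{lem:indep}
With high probability, the following holds for all the polynomials $V$ of degree less than $q$ and $V'$ of degree at most $q$. If $\omega\cdot z$ is the projection of $V'$, in $L^2(\mu)$, on the span of the features, then
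\[
\big|\langle e,\phi(V+V')-\phi(V)\rangle_s\big|\leq\sqrt2\,\|\eta\|_*\,|\omega|+o(1)\,\|V'\|_\mu\,.
\]
\end{lemma}
\begin{proof}
By homogeneity take $\|V'\|_\mu=1$. The function $\phi(V+V')-\phi(V)$ is bounded by $\sqrt2|V'|$. Clipping it at $\pm R$ changes its product with $e$ by $O(1/R)$ on average, both under $\mu$ and, by (S2), on the sample. The subgraphs of the clipped functions are a fixed Boolean combination of boundedly many half-spaces in dimension $O(d^q)$, so their VC dimension is $O(d^q)=o(m)$. Conditionally on $z$, the uniform law of large numbers then lets us replace the sample average by
\begin{equation}\label{eq:pop}
\int\eta(z)\big(\phi(V+V')-\phi(V)\big)\,\mathrm d\mu\,.
\end{equation}

By (S4), we may assume that $\int z^iz^j\,\mathrm d\mu\to\delta_{ij}$ and $\int(z^i)^4\,\mathrm d\mu\to3$. It suffices to bound \eqref{eq:pop} along an arbitrary sequence of such $z$ and of pairs $(V,V')$. Write $V=\lambda V_1$, with $\lambda\geq0$ and $\|V_1\|_\mu=1$, and $V'=\omega\cdot z+V_2$. Passing to a subsequence, $\omega$ converges, $\lambda$ converges in $[0,\infty]$, and the law of $(z,V_1,V_2)$ under $\mu$ converges to that of some $(Z,\bar V_1,\bar V_2)$.

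We claim that $Z$ is standard normal and independent of $(\bar V_1,\bar V_2)$, which is an instance of the phenomenon studied by \citet{nr}. Write $x=X/|X|$ with $X\sim\N(0,\Id_d)$, and replace each harmonic component of degree $j$ by its homogeneous extension evaluated at $X/\sqrt d$. This changes it by $o(1)$ in $L^2$, and turns it into an element of the $j$-th Wiener chaos. Let $a_i$ be the kernel of $z^i$. By the fourth moment theorem \citep{np}, the contractions $a_i\otimes_ja_i$ vanish for $1\leq j<q$. For these $j$ and any symmetric kernel $a'$,
\[
\|a_i\otimes_ja'\|^2\leq\|a_i\otimes_{q-j}a_i\|\,\|a'\|^2\,.
\]
The product formula then shows that $q^{-1}\nabla z^i\cdot\nabla V''-\E[z^iV'']\to0$ in $L^2$, for every $L^2$-bounded sequence $V''$ of degree at most $q$. For bounded smooth $\chi=\chi(z,V_1,V_2)$ with bounded gradient, Gaussian integration by parts gives $\E[z^i\chi]=q^{-1}\E[\nabla z^i\cdot\nabla\chi]$. As $V_1$ and $V_2$ are orthogonal to the features, in the limit
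\[
\E[Z^i\chi(Z,\bar V_1,\bar V_2)]=\E[\partial_i\chi(Z,\bar V_1,\bar V_2)]\,.
\]
Taking complex exponentials for $\chi$ proves the claim.

The integrand of \eqref{eq:pop} is bounded in $L^2(\mu)$. If $\lambda$ has a finite limit, \eqref{eq:pop} therefore tends to $\E[\eta(Z)\phi(\omega\cdot Z+\lambda\bar V_1+\bar V_2)]$, where we used $\E\eta(Z)=0$. Conditioning on $(\bar V_1,\bar V_2)$ bounds this by $\sqrt2\,\|\eta\|_*|\omega|$ in absolute value. If $\lambda\to\infty$, note that $\Pp(\bar V_1=0)=0$ by the anti-concentration inequality of \citet{cw}. The limit is then $\sqrt2\,\E[\eta(Z)(\omega\cdot Z+\bar V_2)\mathbf 1_{\bar V_1>0}]$, which is zero because $\eta$ is orthogonal to the affine functions.
\end{proof}

\begin{lemma}\label{lem:tail}
Fix $\delta>0$ and a layer $l$, and let $T_0=\lceil\log^2d\rceil$. With high probability on the data, the following holds for every $K\succeq0$ with $\|K-\wt\Sigma^{l-1}\|_1\lesssim m\eps$. If $U\sim\N(0,K)$ and $\Psi=\Psi^l[\phi(U)]$, then for all the integers $T\geq T_0$
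\[
\Pp\big(\Psi>d^{-q-c}\big)\leq Ce^{-T_0}\,,\qquad\Pp\Big(\Psi>\big(\sqrt{\gamma_l}\,\Gamma_l\|\eta\|_*+\delta\big)\sqrt{2T/d^q}\Big)\leq Ce^{-T}\,.
\]
\end{lemma}
\begin{proof}
Say that a bound holds \emph{at level $T$} if it fails with probability at most $Ce^{-T}$ over $U$. The Powers--St{\o}rmer inequality gives $\|K^{1/2}-(\wt\Sigma^{l-1})^{1/2}\|_F^2\leq\|K-\wt\Sigma^{l-1}\|_1$. So $U$ can be coupled with a vector of law $\N(0,\wt\Sigma^{l-1})$ at $\|\cdot\|_s$-distance $\lesssim\sqrt{\eps T}$, at level $T$. By \eqref{eq:scales}, this is negligible for both claims. We may thus take for $U$ the Gaussian field of covariance $\Sigma^{l-1}$ on the sphere.

Its harmonic components $U_j$ are independent. With obvious notation, write $\phi(U)=\sum_{j=0}^qf_j$, where
\[
f_j=\phi(U_{\leq j})-\phi(U_{<j})\quad\text{for }j<q\,,\qquad f_q=\phi(U)-\phi(U_{<q})\,.
\]
By (S2) and (S3), for $j\leq q+1$ the covariance of $U_{\geq j}$, with respect to $\langle\cdot,\cdot\rangle_s$, has trace at most $1$ and norm at most $C/N_j$. Gaussian concentration then gives
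\begin{equation}\label{eq:fj}
\big(\E\|f_j\|_s^T\big)^{1/T}\leq C\big(1+\sqrt{T/N_j}\big)\,.
\end{equation}

\emph{Case $j\leq q$ and $T_0\leq T\leq N_j$.} Apply Lemma~\ref{lem:annealed} conditionally on $U$, and then \eqref{eq:fj}. The bound
\begin{equation}\label{eq:small}
\Psi^l[f_j]\leq C(T/N_q)^{5/4}
\end{equation}
fails with probability at most $e^{-2T}$ over $(z,\xi,U)$. By Markov's inequality and a union bound over $T$, with high probability on $(z,\xi)$ it holds at level $T$ for all these $T$.

\emph{Case $j<q$ and $T\geq N_j$.} Equip the polynomials of degree at most $j$ with the norm $\|V\|_{(j)}=\|V_j\|_\mu+d^{-q}\|V_{<j}\|_\mu$. The map $V\mapsto\phi(V)-\phi(V_{<j})$ is positively homogeneous. For $\|\cdot\|_s$, it is bounded by $C\|V\|_{(j)}$ and is $Cd^q$-Lipschitz. The unit sphere of $\|\cdot\|_{(j)}$ has a $d^{-3q}$-net with $e^{CN_j\log d}$ points. Apply Lemma~\ref{lem:annealed} on this net, with moment $N_j\log^2d$. With high probability, for all $V$,
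\[
\Psi^l[\phi(V)-\phi(V_{<j})]\lesssim(N_j/N_q)^{5/4}\,\|V\|_{(j)}\,.
\]
At level $T$ we have $\|U_{\leq j}\|_{(j)}\leq C\sqrt{T/N_j}$, and therefore
\begin{equation}\label{eq:low}
\Psi^l[f_j]\lesssim(N_j/N_q)^{3/4}\sqrt{T/N_q}\,.
\end{equation}

At $T=T_0$, use \eqref{eq:low} for $j=0$ and \eqref{eq:small} for $j\geq1$. This gives $\Psi\lesssim d^{-5q/4}$, and hence the first claim. The same two bounds show that, at every level, the terms with $j<q$ contribute $o(\sqrt{T/d^q})$. Moreover, \eqref{eq:small} gives the second claim for $T\leq\delta'N_q$, if the constant $\delta'$ is small enough.

\emph{Case $j=q$ and $T\geq\delta'N_q$.} Set $\lambda=\sqrt{T/d^q}$, which is bounded away from $0$. At level $T$, both $\|f_q\|_s$ and $\|U_q\|_\mu$ are $O(\lambda)$. In the definition of $\Psi^l$, replace $v$ with the bounded vector $e$, and use that the off-diagonal entries of $\wt D^l$ are $D^l(0)+o(1)$. We get
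\[
\Psi^l[f_q]\leq\sqrt{D^l(0)}\;|\langle e,f_q\rangle_s|+o(\lambda)\,.
\]
The quantity $\langle e,f_q\rangle_s$ is $CN_{q+1}^{-1/2}$-Lipschitz in the standard normal coordinates of $U_{>q}$. So, at level $T$, it is within $o(\lambda)$ of its expectation given $U_{\leq q}$. All the $U_{>q}(x_a)$ have the same variance $\varsigma^2\leq1$, and this expectation equals
\[
\E_{B\sim\N(0,\varsigma^2)}\big\langle e,\phi(U_{<q}+U_q+B)-\phi(U_{<q})\big\rangle_s\,.
\]
Lemma~\ref{lem:indep}, with $V'=U_q+B$, bounds it in absolute value by $\sqrt2\,\|\eta\|_*|\omega|+o(\lambda)$, where $\omega\cdot z$ is the projection of $U_q$. Finally, $\omega$ is a $k$-dimensional centred normal vector with covariance $(1+o(1))\,b^{l-1}_qN_q^{-1}\,\Id_k$. Hence $|\omega|^2\leq(2\,\partial^q\Sigma^{l-1}(0)+o(1))\lambda^2$ at level $T$. Altogether,
\[
\Psi^l[f_q]\leq\Big(\sqrt{2\,\partial^q\Sigma^{l-1}(0)D^l(0)}\;\|\eta\|_*+o(1)\Big)\sqrt2\,\lambda\,,
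\]
which is the second claim by \eqref{eq:gain}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}
Lemma~\ref{lem:annealed} gives $\|v-e\|_s=o(1)$. Fix data for which Lemma~\ref{lem:tail} holds, with $\delta$ so small that $\alpha(\Gamma_l\|\eta\|_*+\delta/\sqrt{\gamma_l})<1$ for all $l$.

\paragraph{The set $\Ee$.} For each index $b$, let $\mathcal H_b$ be the $L^2$ space on $\{a\neq b\}$ with weights $|v_a|/m$, whose sum is bounded. Call \emph{slices} of $\Xi^l$ at $b$ the three elements of $\mathcal H_b$ given by $a\mapsto\Xi^l_{aa}$, $a\mapsto\Xi^l_{ab}$ and $a\mapsto\Xi^l_{bb}$. A slice $S$ is an average of $n_l$ conditionally i.i.d.\ centred vectors, and we call $\mathsf C_S$ the conditional covariance operator of one of them. Let $\Ee^l$ be the event that, for all $i\leq l$,
\begin{itemize}
\item[(E1)] the entries of $K^i-\wt\Sigma^i$ and $\Xi^i$ are $\lesssim\eps$, and $\|K^i-\wt\Sigma^i\|_1\lesssim m\eps$;
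\item[(E2)] $\frac1{n_i}\sum_j\Psi^i[\phi(U^i_j)]^2\lesssim\eps^2$;
\item[(E3)] every slice $S$ of $\Xi^i$ satisfies $\|(\mathsf C_S+\eps)^{-1/2}S\|_{\mathcal H_b}\lesssim\eps$.
\end{itemize}
It depends only on the first $l$ layers. We set $\Ee=\Ee^L$, and check that $P(\Ee^c)\leq Ce^{-m\log d}$.

For (E1), consider the weights $W'$ such that $\|W'^{\,l}\|_\op\leq C\sqrt n$ and all the entries of $K'^{\,l}-\wt\Sigma^l$ are $\lesssim n^{-1/2}$, for every $l$. By Bernstein's inequality, and as $\mathsf T$ is Lipschitz in the entries, they have prior probability at least $1/2$. They satisfy $\|K'^{\,l}-\wt\Sigma^l\|_1\leq\sqrt m\,\|K'^{\,l}-\wt\Sigma^l\|_F\lesssim m\eps$. By Gaussian isoperimetry, except with probability $e^{-m\log d}$, $W$ is within Frobenius distance $2\sqrt{m\log d}$ of such a $W'$. Induction on $l$ then gives $|h^l(x_a)-h'^{\,l}(x_a)|\lesssim\eps$ for all $a$. So $K^l-K'^{\,l}$ has entries $\lesssim\eps$ and trace norm $\lesssim m\eps$, and (E1) follows.

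For (E2), work on $\Ee^{l-1}$ and insert the expansion of $\wt D^l\odot\mathsf T(K^{l-1})$ in the form $m^{-2}v^\top(\cdot)v$. By Lemma~\ref{lem:smooth}, the leading term is $O(1/m)$, and the terms that are linear in $\Xi^i_{aa}$ or $\Xi^i_{bb}$ are $\lesssim\eps/m$. The terms $\wt D^i\odot\Xi^i$ are bounded from above by \eqref{eq:neurons} and (E2). The remainder is $\lesssim\eps^2$. Thus, on $\Ee^{l-1}$,
\begin{equation}\label{eq:mean}
\E\big[\Psi^l[\phi(U^l_j)]^2\,\big|\,K^{l-1}\big]=m^{-2}v^\top\big(\wt D^l\odot\mathsf T(K^{l-1})\big)v\lesssim\eps^2\,.
\end{equation}
The square root of the left-hand side of (E2), at layer $l$, is $Cn^{-1/2}$-Lipschitz in $W^l$. So (E2) follows by Gaussian concentration.

For (E3), work again on $\Ee^{l-1}$ and fix a unit vector $\chi\in\mathcal H_b$. Then $\langle\chi,(\mathsf C_S+\eps)^{-1/2}S\rangle$ is an average of $n_l$ copies of a centred variable $X$, with variance at most $1$ and sub-exponential norm at most $C\eps^{-1/2}$. Let $\lambda=\eps\sqrt{\log d}$. As $1/\lambda$ exceeds that norm by a power of $d$, we have $\E[X^2e^{\lambda|X|}]\leq3$, and so $\E e^{\lambda X}\leq e^{2\lambda^2}$. Choosing $C$ large, the average exceeds $C\lambda$ with probability at most $e^{-2m\log d}$. A union bound over the slices, and over a $1/2$-net of at most $5^m$ vectors $\chi$, gives (E3).

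\paragraph{Only the main linear term survives.} We claim that, on $\Ee$,
\begin{equation}\label{eq:linear}
v^\top(K^L-\wt\Sigma^L)v=\sum_{l=1}^Lv^\top(\wt D^l\odot\Xi^l)v+o(m)\,.
\end{equation}
In \eqref{eq:taylor}, the terms with $H^l$ contribute $\lesssim m\eps$ by Lemma~\ref{lem:smooth}. The cubic remainder contributes $\lesssim m^2\eps^3=o(m)$. By \eqref{eq:scales}, for the quadratic term it suffices to show that
\begin{equation}\label{eq:quad}
\Big|\frac1m\sum_{a\neq b}v_aH(x_a\cdot x_b)\,S_aS'_a\Big|\lesssim\eps^2d^{-q-c}
\end{equation}
for each fixed smooth $H$, each $b$, and any two slices $S$, $S'$ at $b$, possibly from different layers.

The left-hand side of \eqref{eq:quad} is $|\langle S,\mathsf MS'\rangle_{\mathcal H_b}|$, where $\mathsf M$ is the multiplication by $\operatorname{sign}(v_a)H(x_a\cdot x_b)$. The operators $\mathsf M$, $\mathsf C_S$ and $\mathsf C_{S'}$ are bounded. By (E3), it is therefore
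\[
\lesssim\eps^2\Big(\big\|\mathsf C_S^{1/2}\mathsf M\,\mathsf C_{S'}^{1/2}\big\|_F+\sqrt\eps\Big)\,.
\]
In terms of the covariance kernels, the squared Frobenius norm is
\begin{equation}\label{eq:three}
\frac1{m^2}\sum_{a,a'\neq b}v_av_{a'}\,H(x_a\cdot x_b)H(x_{a'}\cdot x_b)\,\mathsf C_S(a,a')\,\mathsf C_{S'}(a,a')\,.
\end{equation}
For $a\neq a'$, each covariance is a smooth function of the $3\times3$ block of some $K^{l-1}$ indexed by $a,a',b$. Indeed, it is built from Gaussian expectations, and that block is uniformly non-degenerate. By (E1), the coefficient of $v_av_{a'}$ in \eqref{eq:three} is then a fixed smooth function of the three inner products between $x_a$, $x_{a'}$ and $x_b$, up to an error $\lesssim\eps$.

Replace this function with its Taylor polynomial of degree $r$, at a cost $\lesssim d^{-(r+1)/2}$ by (S1). The result has degree at most $r$ in $x_a$, so its sum against $v_a$ over \emph{all} $a$ is zero. The terms with $a\in\{a',b\}$ contribute $O(m^{-1/2})$, since $|v_a|\leq C\sqrt m$. Hence \eqref{eq:three} is $\lesssim\eps+d^{-(r+1)/2}+m^{-1/2}\leq d^{-2q-c}$. This proves \eqref{eq:quad} and \eqref{eq:linear}.

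\paragraph{The exponential moment.} Condition on the first $l-1$ layers, assumed to lie in $\Ee^{l-1}$, and let
\[
X=\frac{m^2}{2n_l}\,\Psi^l[\phi(U^l_1)]^2\,.
\]
Recall that $m^2/n_l\sim\alpha^2d^q/\gamma_l$. Lemma~\ref{lem:tail} and the choice of $\delta$ give, for the integers $T\geq T_0$,
\[
\Pp(X>d^{-q-c})\leq Ce^{-T_0}\,,\qquad\Pp\big(X>(1-c)T\big)\leq Ce^{-T}\,.
\]
Together they imply that $\E[e^X\mathbf 1_{X>d^{-q-c}}]\leq Ce^{-cT_0}$. Moreover $\E X\lesssim d^q\eps^2$ by \eqref{eq:mean}. Therefore
\[
\log\E\,e^{X-\E X}\leq\E[e^X-1-X]\leq d^{-q-c}\,\E X+Ce^{-cT_0}=o(m/n)\,.
\]
By \eqref{eq:neurons}, the conditional expectation of $\exp(\frac12v^\top(\wt D^l\odot\Xi^l)v)$ is at most $e^{o(m)}$, uniformly on $\Ee^{l-1}$. We conclude by using \eqref{eq:linear} and integrating out the layers from the last to the first.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
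We may assume that all the $c_j$ are non-zero. Choose a layer $l$ with $\Gamma_l=\Gamma$, and set
\[
V_j=\omega_j\cdot z+b_j\,,\qquad\psi_j=(V_j)_+\in\R^m\,,\qquad\lambda_j=\alpha\Gamma|c_j|\,,\qquad t_j^2=\frac{\lambda_jn_l}{2D^l(0)\,m}\,.
\]

\paragraph{A change of measure.} In the reproducing kernel Hilbert space of $\Sigma^{l-1}$, the function $V_j$ has squared norm $(1+o(1))\,d^q/\partial^q\Sigma^{l-1}(0)$. So, on the sample, $V_j=(\wt\Sigma^{l-1})^{1/2}\beta_j$ for a vector with $|\beta_j|^2$ at most this large. By polar decomposition, there is a vector $\Delta_j$, depending only on the earlier layers, such that
\[
\big(\Delta_j\cdot h^{l-1}(x_a)\big)_a=t_j\,(K^{l-1})^{1/2}\beta_j\,,\qquad|\Delta_j|\leq t_j|\beta_j|\,.
\]
Let $Q$ be the law obtained from $P$ by adding $\Delta_j$ to row $j$ of $W^l$, for $j\leq J$. The chain rule and \eqref{eq:gain} give
\[
\KL(Q|P)\leq\frac12\sum_jt_j^2|\beta_j|^2\leq(1+o(1))\,m\sum_j\frac{\lambda_j}{2\alpha^2\Gamma^2}=m\big(R/2+o(1)\big)\,.
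\]
For any event $E$ we have $-\log P(E)\leq(\KL(Q|P)+\log2)/Q(E)$. It is thus enough to show that the event of the proposition has $Q$-probability tending to $1$. All the bounds below hold with such a probability.

\paragraph{The kernel under $Q$.} Let $U^i_j$ be the pre-activations of layer $i$ before the shift of that layer, if any, and let $\Xi^i_0$ be the centred averages built from them. Then $\Xi^i=\Xi^i_0$ for $i\neq l$, and $\Xi^l=\Xi^l_0+B$, where $B$ is the change due to the $J$ shifted neurons. The entries of $\Xi^i_0$ are $\lesssim n^{-1/2}$. Those of $B$ are $\lesssim\eps^2$, because $|\Delta_j|^2\leq Cm$. So all the entries of $\Xi^i$ and of $K^i-\wt\Sigma^i$ are $\lesssim\eps^2$. Let $M=\wt\Sigma^L+\sigma^2\Id$. We go through the terms of \eqref{eq:taylor} in the norm $\|X\|_M=\|M^{-1/2}XM^{-1/2}\|_\op\leq\|X\|_\op/\sigma^2$.

The terms of order two or more have operator norm $\lesssim m\eps^4=o(1)$. The terms with $H^i$ are products of $(H^i)^\circ$ with a diagonal matrix of norm $\lesssim\eps^2$. By Lemma~\ref{lem:smooth} and $\|M\|_\op\leq Cm$, they have norm $\lesssim\eps^2\sqrt m=o(1)$.

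For $\wt D^i\odot\Xi^i_0$ we use the bound that symmetrisation and the non-commutative Khintchine inequality give, as in \citet{rudelson}, for i.i.d.\ $m\times m$ matrices $Y_j\succeq0$:
\[
\E\Big\|\frac1{n_i}\sum_{j=1}^{n_i}Y_j-\E Y_1\Big\|_\op\leq C\Big(\sqrt{\varrho\,\|\E Y_1\|_\op}+\varrho\Big)\,,\qquad\varrho=\frac{\log m}{n_i}\,\E\max_j\|Y_j\|_\op\,.
\]
Apply it, given the earlier layers, to $Y_j=M^{-1/2}\big(\wt D^i\odot\phi(U^i_j)\phi(U^i_j)^\top\big)M^{-1/2}$. Bounding the norm by the trace gives $\varrho\lesssim\eps^2$. Lemma~\ref{lem:smooth}, applied to $D^i\Sigma^i$, gives $\|\E Y_1\|_\op\lesssim1+m\eps^2$. Hence $\|\wt D^i\odot\Xi^i_0\|_M\lesssim d^{q/2}\eps=o(1)$.

There remains $\wt D^l\odot B$. The layers before $l$ follow the prior, so
\[
\big\|(K^{l-1})^{1/2}\beta_j-V_j\big\|_s^2\leq\frac1m\,\|K^{l-1}-\wt\Sigma^{l-1}\|_\op\,|\beta_j|^2\lesssim d^qn^{-1/2}=o(1)\,.
\]
As $t_j\to\infty$, the output of the $j$-th shifted neuron is $t_j(\sqrt2\,\psi_j+o(1))$ in $\|\cdot\|_s$. Since $t_j^2m/n_l$ is bounded, $B=\sum_j2t_j^2\psi_j\psi_j^\top/n_l+o(1)$ in operator norm. The entrywise product with $\wt D^l$ does not increase operator norms. Its off-diagonal entries are $D^l(0)+o(1)$, and the entries of $\psi_j$ are $\lesssim1$. So $\wt D^l\odot B=\frac1m\sum_j\lambda_j\psi_j\psi_j^\top+o(1)$.

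Collecting the terms and using \eqref{eq:spec},
\[
K^L+\sigma^2\Id\succeq(1-o(1))\Big(\Lambda\Pi+\tau\,\Id+\frac1m\sum_j\lambda_j\psi_j\psi_j^\top\Big)\,.
\]

\paragraph{The quadratic form.} Write $y=f_0(z)+\sum_jc_j\psi_j+(y-f(z))$. The first vector is in the range of $\Pi$, because $pq\leq r$. For matrices $A_i\succeq0$ with invertible sum, and $y=\sum_iA_i^{1/2}\chi_i$, one has $y^\top(\sum_iA_i)^{-1}y\leq\sum_i|\chi_i|^2$. Hence
\[
\frac1m\,y^\top(K^L+\sigma^2\Id)^{-1}y\leq(1+o(1))\bigg(\frac{\|f_0(z)\|_s^2}\Lambda+\sum_j\frac{c_j^2}{\lambda_j}+\frac{\|y-f(z)\|_s^2}\tau\bigg)\,.
\]
By (S4) and $\Lambda\to\infty$, the right-hand side tends to $R+(\|g-f\|^2+\nu)/\tau$, as required.\qed

\end{document}
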